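\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ov}{Ov}

\title{On Chaos and the Midpoint Problem for the Longest Common Subsequences in Random Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal alignments of two independent i.i.d.\ words of size $n$. The letters are uniform on an alphabet of size $m\ge2$, except that the first word may also contain, with probability $0\le p<1-1/m$, a letter omitted from the second. This includes the classical uniform case $p=0$. We show that the optimal alignments are chaotic: if each letter of the first word is omitted with a small probability $\epsilon$, then the largest overlap between an old and a new optimal alignment has expectation $O(n^{1-c\epsilon})$. We also solve the midpoint problem for this model: the probability that some alignment within a fixed amount of the optimum passes through a prescribed point, at macroscopic distance from both ends, tends to zero. In particular, the expected length of the longest common subsequences falls short of its linear approximation by a diverging amount, for every alphabet size.
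\end{abstract}

\section{Introduction and Statement of Results}

Let $\bm X=(X_i)_{i\ge1}$ and $\bm Y=(Y_i)_{i\ge1}$ be independent sequences, each made of i.i.d.\ letters from a finite alphabet. An \emph{alignment} of $\bm X^{(n)}:=X_1\cdots X_n$ and $\bm Y^{(n)}:=Y_1\cdots Y_n$ is a set of pairs $(i_1,j_1),\ldots,(i_k,j_k)$, strictly increasing in both coordinates, with $X_{i_s}=Y_{j_s}$ for all $s$. The largest cardinality of an alignment is $LC_n$, the length of the longest common subsequences, and the alignments achieving it are called \emph{optimal}. Following Chv\'atal and Sankoff \cite{CS}, superadditivity gives the existence of
\[
\gamma=\lim_{n\to\infty}\frac{\E LC_n}{n}=\sup_{n\ge1}\frac{\E LC_n}{n}.
\]
For uniform binary words, $0.792665\le\gamma\le0.826280$ (\cite{Hei}, \cite{Lu}). Alexander \cite{Al} showed that $\gamma n-\E LC_n=O(\sqrt{n\ln n})$. The variance is at most linear \cite{St}, and Bonetto and Matzinger \cite{BM} and Houdr\'e and Liu \cite{HL} obtained a matching lower bound when the letters are uniform except for one, which is omitted from one of the words.

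Less is known about the optimal alignments themselves. They stay in a cone around the diagonal \cite{HM}, and their uniqueness is investigated in \cite{HaM} and, mainly for related words, in \cite{LMV}. For independent words, they are expected to behave like the geodesics of planar percolation \cite{HwL}, for which two questions are basic.

The first is that of \emph{chaos}: does a small perturbation of the data completely change the optimizer? Chatterjee \cite{Ch} proved that, for Gaussian models, this is equivalent to superconcentration, which for last passage times means sublinear variance; see also \cite{GH}, \cite{ADS}. The second is the \emph{midpoint problem} of Benjamini, Kalai and Schramm \cite{BKS}: does the probability of passing through a prescribed point tend to zero? For planar first passage percolation it is answered in \cite{DH}, \cite{AH}, \cite{DEP}. These results do not apply to words, where the $n^2$ weights $\bm 1_{X_i=Y_j}$ are functions of only $2n$ letters, where ties abound, and where the variance can be linear. Here we answer both questions for words. The omitted letter, which is the source of the linear variance in \cite{BM} and \cite{HL}, also turns out to be a source of chaos.

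Throughout, we work with the model of \cite{HL}, allowing also $p=0$. So, let $m\ge2$, let $\mathcal A_m=\{\alpha_1,\ldots,\alpha_m\}$, let $Y_1$ be uniform on $\mathcal A_m$, and let
\[
\bbP(X_1=\alpha_{m+1})=p,\qquad \bbP(X_1=\alpha_s)=\frac{1-p}{m},\quad s=1,\ldots,m.
\]
We perturb $\bm X$ into $\bm X'$ by selecting each letter independently with probability $\epsilon$. Under \emph{omission}, the selected letters are replaced by $\alpha_{m+1}$, which amounts to deleting them while keeping the numbering of the others. Under \emph{resampling}, they are replaced by independent copies.

The length is easily seen to be stable. Let $LC_n'$ be its value after resampling, and let $LC_{n,i}$ be its value when only $X_i$ is resampled. The Hoeffding decomposition and the inequality $1-(1-\epsilon)^s\le\epsilon s$ give
\begin{equation}\label{eq:stable}
\E(LC_n-LC_n')^2\le\epsilon\sum_{i=1}^n\E(LC_n-LC_{n,i})^2\le\epsilon n .
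\end{equation}
For $p>0$, $\Var LC_n\ge c(p,m)n$ by \cite{HL}. Hence the correlation of $LC_n$ and $LC_n'$ is $1-O(\epsilon)$, uniformly in $n$.

The alignments behave in the opposite way. For two alignments $A$, $A'$ and $d\ge0$, let
\[
\Ov_d(A,A'):=\#\{(i,j)\in A:\ |i-i'|\le d\text{ and }|j-j'|\le d\text{ for some }(i',j')\in A'\},
\]
so that $\Ov_d(A,A')\ge\#(A\cap A')$. Let $O_n(d)$ be the maximum of $\Ov_d(A,A')$ over \emph{all} the optimal alignments $A$ of $(\bm X^{(n)},\bm Y^{(n)})$ and $A'$ of $(\bm X'^{(n)},\bm Y^{(n)})$.

\begin{theorem}\label{thm:chaos}
Let $p\in[0,1)$ and $\epsilon_0\in(0,1)$ satisfy $(1-p)(1-\epsilon_0)>1/m$, and let $0<\delta<1/2$. Let $\bm X'$ be obtained by omission or, if $p>0$, by resampling. There exist $c,C>0$, depending only on $m,p,\epsilon_0,\delta$, such that for all $n\ge1$ and all $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:chaos}
\E\,O_n\bigl(n^{1/2-\delta}\bigr)\le Cn^{1-c\epsilon}.
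\end{equation}
\end{theorem}

Thus, if $\epsilon\to0$ and $\epsilon\ln n\to\infty$, then with high probability all but $o(n)$ pairs of every old optimal alignment are far from every new one. For $p>0$ this happens while the variance is linear and the correlation of the lengths tends to one. So, for words, there is chaos without superconcentration. A restriction on $p$ is needed: if $1-p<1/m$, then with high probability the word $\bm X^{(n)}$, stripped of its letters $\alpha_{m+1}$, embeds in $\bm Y^{(n)}$, and what remains of the embedding after omission is still optimal.

To state our second result, write $L(\bm u,\bm v)$ for the length of the longest common subsequences of two words, and $\bm u_{(a,b]}:=u_{a+1}\cdots u_b$. The cost of forcing an alignment through the point $(t,z)$ is
\[
\Delta_n(t,z):=LC_n-L(\bm X_{(0,t]},\bm Y_{(0,z]})-L(\bm X_{(t,n]},\bm Y_{(z,n]})\ge0 .
\]
It vanishes exactly when some optimal alignment passes through this point.

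\begin{theorem}\label{thm:mid}
Let $0\le p<1-1/m$. For every $0<\eta<1/2$ and every $h\ge0$,
\[
\lim_{n\to\infty}\ \max_{\eta n\le t\le(1-\eta)n}\ \max_{0\le z\le n}\ \bbP\bigl(\Delta_n(t,z)\le h\bigr)=0 .
\]
\end{theorem}

The main case is $p=0$, where no omitted letter is available to randomize the positions. For uniform binary words, Bukh and Cox \cite{BC} conjectured that $\Delta_{2n}(n,n)$ is of order $n^{1/3}$. To our knowledge, it was not known to be unbounded. Theorem~\ref{thm:mid} has two consequences. The first complements Alexander's bound, and the second concerns the perturbation left out of Theorem~\ref{thm:chaos}.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item For $0\le p<1-1/m$, $\lim_{n\to\infty}(\gamma n-\E LC_n)=+\infty$.
\item Let $p=0$, and fix $0<\epsilon<1$, $d\ge0$ and any deterministic rule selecting an optimal alignment. If $A_n$ and $A_n'$ are the alignments selected before and after resampling \emph{both} words at rate $\epsilon$, then $\E\Ov_d(A_n,A_n')=o(n)$.
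\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{thm:chaos}}\label{sec:chaos}

The omitted letters spread the partner of each letter of $\bm Y$ over many positions, and hypercontractivity shows that a choice among many positions cannot be stable. Combining shifts with hypercontractivity goes back to \cite{BKS} and, for the edit distance, to \cite{KN}. To handle all the optimal alignments at once, we also need to know that they mostly follow a small number of routes.

Below, $c$ and $C$ are positive constants which may change from line to line. We start with the hypercontractive estimate.

\begin{lemma}\label{lem:hyper}
Let $\bm W$ be a finite word of i.i.d.\ letters from a finite alphabet, and let $\bm W'$ be obtained from it by omission or resampling at rate $\epsilon\in(0,1)$. There exists $\kappa\in(0,1)$, depending only on the law of the letters, such that for all sets $F$, $F'$,
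\[
\bbP(\bm W\in F,\ \bm W'\in F')\le\bbP(\bm W\in F)^{1/2+\kappa\epsilon}\,\bbP(\bm W'\in F')^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(H_t)$ be the semigroup resampling each letter at rate one. Its logarithmic Sobolev constant $\rho\in(0,1/2]$ does not depend on the length of the word, and $\|H_tf\|_2\le\|f\|_{1+e^{-4\rho t}}$, see \cite{DS}. Let $\bm W^*$ be $\bm W$ with the selected letters replaced by a new symbol. Given $\bm W^*$, the words $\bm W$ and $\bm W'$ are independent. By the Cauchy--Schwarz inequality, the left-hand side is thus at most $\|\bbP(\bm W\in F\mid\bm W^*)\|_2\,\bbP(\bm W'\in F')^{1/2}$. With $e^{-2t}=1-\epsilon$ and $q=1+(1-\epsilon)^{2\rho}$,
\[
\|\bbP(\bm W\in F\mid\bm W^*)\|_2^2=\langle\bm 1_F,H_{2t}\bm 1_F\rangle=\|H_t\bm 1_F\|_2^2\le\bbP(\bm W\in F)^{2/q}.
\]
Finally, $1/q-1/2\ge(2-q)/4\ge\rho\epsilon/2$.
\end{proof}

From now on, $\bm U=(U_i)_{i\ge1}$ is i.i.d.\ uniform on $\mathcal A_m$ and independent of $\bm Y$. The bound on the number of routes is the following result, proved in Section~\ref{sec:routes}.

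\begin{theorem}\label{thm:routes}
Let $1/m<x_0<1$ and $0<\delta<1/2$. There exist integers $\ell_0,n_0$ and constants $c,C>0$ with the following property. Let
\[
n\ge n_0,\qquad x_0n\le k\le n,\qquad \ell_0\le\ell\le\ell_0+\ln n,\qquad D=\ell\lceil n^{1/2-\delta}/\ell\rceil .
\]
Then there are sets $\mathcal C_w\subset\Z$, $1\le w\le\lceil n/D\rceil$, determined by $(\bm U^{(k)},\bm Y^{(n)})$, each a union of at most $Cm^\ell$ intervals of $D$ integers, such that
\[
\E\,\Xi\le C\frac nD\bigl(e^{-c\ell}+D^{-1/3}\bigr).
\]
Here $\Xi$ is the maximum, over the optimal alignments $A$ of $(\bm U^{(k)},\bm Y^{(n)})$, of the number of \emph{exceptional} indices $w$, i.e., those for which some $(i,j)\in A$ has $\lceil j/D\rceil=w$ and $i\notin\mathcal C_w$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Since $O_n\le n$, we may assume that $n$ is large and that $\epsilon\ge1/\ln n$. Fix $x_0$ with $1/m<x_0<(1-p)(1-\epsilon_0)$, take
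\begin{equation}\label{eq:ell}
\ell=\ell_0+\Bigl\lfloor\frac{\kappa\delta\epsilon\ln n}{24\ln m}\Bigr\rfloor,
\end{equation}
and let $D$ be as in Theorem~\ref{thm:routes}. The sequence $\bm X'$ follows our model with a parameter $p'$, equal to $p+\epsilon(1-p)$ under omission and to $p$ under resampling. In both cases, $p'\ge c/\ln n$ and $1-p'\ge(1-p)(1-\epsilon_0)$.

For a word $\bm x$ of size $n$, let $\tilde{\bm x}$ be its subword of letters from $\mathcal A_m$, and let $\sigma(s)$ be the position in $\bm x$ of the $s$-th letter of $\tilde{\bm x}$. The map $\sigma$ identifies the optimal alignments of $\tilde{\bm x}$ with those of $\bm x$. Call $\bm x$ \emph{regular} if $\tilde{\bm x}$ has length at least $x_0n$ and each interval $((u-1)D,uD]\subset(0,n]$ carries at least $D/m$ letters from $\mathcal A_m$. Both $\bm X^{(n)}$ and $\bm X'^{(n)}$ are regular outside an event of probability at most $Cne^{-cD}$. For regular $\bm x$, let
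\[
\mathcal B_w(\bm x):=\bigl\{\lceil\sigma(s)/D\rceil:\ s\in\mathcal C_w(\tilde{\bm x},\bm Y^{(n)}),\ 1\le s\le|\tilde{\bm x}|\bigr\},
\]
and let $\mathcal B_w(\bm x)$ be empty if $\bm x$ is not regular or $w$ is out of range. By regularity, $D$ consecutive values of $s$ give at most $m+2$ values of $\lceil\sigma(s)/D\rceil$. Hence
\begin{equation}\label{eq:sizeB}
\#\mathcal B_w(\bm x)\le Cm^\ell .
\end{equation}
Write $\mathcal B_w$ and $\mathcal B_w'$ for the sets associated with $\bm X^{(n)}$ and $\bm X'^{(n)}$.

Call $u$ \emph{central} if $i:=(u-1)D$ lies in $[n^{1-\delta},n-n^{1-\delta}]$. We claim that for such $u$,
\begin{equation}\label{eq:spread}
\bbP(u\in\mathcal B_w'\mid\bm Y)\le Cm^\ell n^{-\delta/3}.
\end{equation}
Indeed, condition also on $\tilde{\bm X}'^{(n)}$, and let $k$ be its length. Outside an event of probability at most $Ce^{-cn/\ln n}$, we have $k\ge x_0n$ and $n-k\ge p'n/2$. The number $K$ of letters from $\mathcal A_m$ among $X_1',\ldots,X_i'$ is then hypergeometric, with variance
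\[
\frac{i(n-i)k(n-k)}{n^2(n-1)}\ge\frac{cn^{1-\delta}}{\ln n}.
\]
The atoms of a hypergeometric law are at most an absolute constant divided by its standard deviation. If $u\in\mathcal B_w'$, then $(K,K+D]$ meets $\mathcal C_w$, a set which is fixed by the conditioning. This leaves at most $Cm^\ell D$ values for $K$, and \eqref{eq:spread} follows since $D\le2n^{1/2-\delta}$.

Next, fix $w$ and $e,e'\in\{-1,0,1\}$. For each $u$ such that $u+e$ is central, let
\[
a_u=\bbP(u\in\mathcal B_w\mid\bm Y),\qquad b_u=\bbP(u+e\in\mathcal B'_{w+e'}\mid\bm Y).
\]
By \eqref{eq:sizeB}, $\sum_ua_u$ and $\sum_ub_u$ are at most $Cm^\ell$. In particular, at most $Cm^\ell n^{\delta/6}$ indices have $a_u>n^{-\delta/6}$. Using \eqref{eq:spread} for these, and Lemma~\ref{lem:hyper} for the others,
\begin{align}
\sum_u\bbP\bigl(u\in\mathcal B_w,\ u+e\in\mathcal B'_{w+e'}\mid\bm Y\bigr)
&\le Cm^{2\ell}n^{-\delta/6}+n^{-\kappa\delta\epsilon/6}\sum_u\sqrt{a_ub_u}\notag\\
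&\le Cm^{2\ell}n^{-\kappa\delta\epsilon/6}\le Cn^{-\kappa\delta\epsilon/12},\label{eq:pairs}
\end{align}
where the last step uses \eqref{eq:ell}.

Finally, assume that both words are regular, let $A$ and $A'$ be optimal, and let $(i,j)\in A$ be within $D$ of $(i',j')\in A'$ in both coordinates. Let $u,w,u',w'$ be the ceilings of $i/D,j/D,i'/D,j'/D$, so that $|u-u'|\le1$ and $|w-w'|\le1$. At most $Cn^{1-\delta}$ pairs $(i,j)$ arise with $u'$ not central. For each of the other pairs, either $w$ is exceptional for $A$, or $w'$ is exceptional for $A'$, or one of the events in \eqref{eq:pairs} occurs. Each $w$ accounts for at most $D$ pairs. Given its length, $\tilde{\bm X}^{(n)}$ is uniform, and so is $\tilde{\bm X}'^{(n)}$. Theorem~\ref{thm:routes} thus applies to both, and
\[
\E\,O_n(D)\le Cn\bigl(ne^{-cD}+n^{-\delta}+e^{-c\ell}+D^{-1/3}+n^{-\kappa\delta\epsilon/12}\bigr).
\]
Since $D\ge n^{1/2-\delta}$, this and \eqref{eq:ell} give \eqref{eq:chaos}.
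\end{proof}

\section{Proof of Theorem~\ref{thm:routes}}\label{sec:routes}

We repeatedly use the bounded differences inequality \cite{McD}. If $F$ is a function of $T$ independent letters, changing by at most one when one letter is changed, then for $s\in\mathbb R$ and $x\ge0$,
\begin{equation}\label{eq:mcd}
\E e^{s(F-\E F)}\le e^{s^2T/8}\qquad\text{and}\qquad\bbP(F-\E F\ge x)\le e^{-2x^2/T}.
\end{equation}

\subsection{The mean curve}

Extend $\bm Y$ to an i.i.d.\ sequence indexed by $\Z$. As in \cite{Ti}, for a finite word $\bm u$, let
\[
L_{\bm u}(a,b):=L(\bm u,\bm Y_{(a,b]})\quad\text{if }a\le b,\qquad L_{\bm u}(a,b):=b-a\quad\text{if }a>b .
\]
Increasing $b$, or decreasing $a$, by one increases $L_{\bm u}(a,b)$ by $0$ or $1$. Moreover,
\begin{equation}\label{eq:concat}
L_{\bm u\bm v}(a,b)=\max_{z\in\Z}\bigl(L_{\bm u}(a,z)+L_{\bm v}(z,b)\bigr),
\end{equation}
and the maximum is attained in $[a,b]$ when $a\le b$. For $a\le a'$ and $b\le b'$, the classical quadrangle inequality reads
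\begin{equation}\label{eq:monge}
Q_{\bm u}(a,a';b,b'):=L_{\bm u}(a,b)+L_{\bm u}(a',b')-L_{\bm u}(a,b')-L_{\bm u}(a',b)\ge0 .
\end{equation}
Indeed, $Q_{\bm u}$ is an additive function of the rectangle $[a,a']\times[b,b']$, so it is enough to consider unit squares. If $a<b$, the lattice paths realizing the last two terms must meet, and one exchanges their ends. If $a=b$, the value is $1-L_{\bm u}(a,a+1)$, and if $a>b$ it is $0$. Note also that $Q_{\bm u}(a,a';b,b')\le a'-a$. With $f_{\bm u}(l):=\E L_{\bm u}(0,l)$, stationarity gives
\begin{equation}\label{eq:second}
\E Q_{\bm u}(a,a+1;a+l,a+l+1)=2f_{\bm u}(l)-f_{\bm u}(l-1)-f_{\bm u}(l+1).
\end{equation}

Now let
\[
\Lambda(k,l):=L(\bm U^{(k)},\bm Y^{(l)}),\qquad f(k,l):=\E\Lambda(k,l),\qquad g(x,y):=\lim_{n\to\infty}\frac{f(\lfloor xn\rfloor,\lfloor yn\rfloor)}{n}.
\]
By \eqref{eq:monge}, \eqref{eq:second} and symmetry, $f$ is concave in each variable. By superadditivity, $g$ exists, is concave and homogeneous on $[0,\infty)^2$, and $f\le g$. It is also symmetric, nondecreasing and Lipschitz, with $g(x,y)\le x\wedge y$. We need the following theorem of Bukh and Dong \cite{BD}: there exist $c,C>0$ such that, for all small enough $s>0$,
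\begin{equation}\label{eq:BD}
cs^2\le1-g\bigl(1,(1-s)m\bigr)\le Cs^2 .
\end{equation}
In particular, for $x,y>0$,
\begin{equation}\label{eq:cone}
g(x,y)<x\wedge y\quad\text{if and only if}\quad 1/m<y/x<m .
\end{equation}
Our first lemma is Alexander's bound \cite{Al} for unequal lengths.

\begin{lemma}\label{lem:rate}
For $k\le n$, $g(k,n)\le f(k,n)+\sqrt{n\ln(e(n+1))}$.
\end{lemma}

\begin{proof}
Cut $\bm Y^{(Kn)}$ into $K$ equal pieces. Then $\Lambda(Kk,Kn)$ is the maximum, over the at most $(e(k+1))^K$ ways of cutting $\bm U^{(Kk)}$ into $K$ pieces, of the sum of the $K$ corresponding lengths. By concavity, each sum has mean at most $Kf(k,n)$. Hence, by \eqref{eq:mcd}, $f(Kk,Kn)\le Kf(k,n)+K\sqrt{n\ln(e(n+1))}$. Divide by $K$ and let $K\to\infty$.
\end{proof}

The second lemma says that, in a nearly optimal direction, neither word is fully matched. A linear function $\phi$ is said to \emph{support} $g$ at a point if $\phi\ge g$, with equality at that point.

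\begin{lemma}\label{lem:gap}
Let $1/m<x_0\le1$. There exists $0<\tau\le1/8$ such that, whenever $x_*\in[x_0,1]$ and $\phi$ supports $g$ at $(x_*,1)$,
\[
x\wedge y+\phi(x,y)-2g(x,y)\ge8\tau(x+y),\qquad x,y\ge0 .
\]
\end{lemma}

\begin{proof}
The coefficients of $\phi$ are nonnegative and $\phi(x_*,1)\le1$, so the pairs $(x_*,\phi)$ form a compact set. It is thus enough to rule out $x\wedge y=g(x,y)=\phi(x,y)$ with $(x,y)\ne(0,0)$. By \eqref{eq:cone}, such a point has $y\ge mx$ or $x\ge my$. The set $\{\phi=g\}$ is a convex cone containing this point and $(x_*,1)$. Hence $g(1,\cdot)$ is affine on $[1/x_*,m]$, or $g(\cdot,1)$ is affine on $[x_*,m]$. By symmetry, both contradict \eqref{eq:BD}.
\end{proof}

\subsection{Counting the routes}

The idea is as follows. Take a short block of $\bm Y$, and overwrite it with the letters of $\bm U$ that some optimal alignment places in front of it. This substantially increases the length, and by concentration only a small set of words can do so. Every route must therefore read many words from the same small sets, and a random word $\bm U$ has room for only a few such routes.

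Let $\phi$ support $g$ at $(k,n)$ and let $\tau$ be as in Lemma~\ref{lem:gap}. Set
\[
R=D/\ell,\qquad r=\lceil\tau^2R\rceil,\qquad H=\lceil D/\tau\rceil,\qquad\zeta=e^{-2\tau^2\ell},\qquad N=\lceil4\tau^{-2}m^\ell\rceil .
\]
Choose $\ell_0$ so that $\ln(e\ell)/\ell\le\tau^2$ and $2e^3\tau^{-5}\ell\zeta\le1$ for $\ell\ge\ell_0$, and let $n$ be large. For $w\le n/D$, the \emph{window} $\bm Y^w:=\bm Y_{((w-1)D,wD]}$ is cut into $R$ \emph{blocks} $\bm Y^{w,1},\ldots,\bm Y^{w,R}$ of length $\ell$. For the last incomplete window, if any, we set $\mathcal C_w=\emptyset$, which adds at most one to $\Xi$.

Call $\mathcal S\subset\mathcal A_m^\ell$ \emph{small} if $\#\mathcal S\le\zeta m^\ell$. Given small sets $\mathcal S_1,\ldots,\mathcal S_R$, call an integer $s\in[0,k]$ a \emph{candidate} if there are $b_1<\cdots<b_r$ and disjoint intervals $I_1<\cdots<I_r$ of length $\ell$, contained in $(s,s+H]\cap(0,k]$, such that $\bm U_{I_q}\in\mathcal S_{b_q}$ for all $q$. We use three events.

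\begin{enumerate}[(i)]
\item $E_1$: for each $w$ and all $0\le s_0\le\cdots\le s_R\le k$, with $T=s_R-s_0+D$,
\[
\sum_{b=1}^RL(\bm U_{(s_{b-1},s_b]},\bm Y^{w,b})\le\sum_{b=1}^Rg(s_b-s_{b-1},\ell)+\tau T .
\]
\item $E_2$: $\Lambda(k,n)\ge g(k,n)-4\sqrt{n\ln n}$ and, for each $w$ and all $0\le s\le s'\le k$,
\[
L(\bm U_{(s,s']},\bm Y^w)\le g(s'-s,D)+2\sqrt{(s'-s+D)\ln n}.
\]
\item $E_3$: for no choice of $R$ small sets are there $N$ candidates at mutual distances at least $H$.
\end{enumerate}

\begin{lemma}\label{lem:events}
For $n$ large, $\bbP(E_1\cap E_2\cap E_3)\ge1-1/n$.
\end{lemma}

\begin{proof}
Given $w$, $s_0$ and $s_R$, the number of intermediate sequences is at most $(eT/R)^R\le e^{T\ln(e\ell)/\ell}\le e^{\tau^2T}$, since $T\ge R\ell$. By \eqref{eq:mcd} and $f\le g$, it follows that $\bbP(E_1^c)\le(n+1)^3e^{-\tau^2D}$. Likewise, \eqref{eq:mcd} and Lemma~\ref{lem:rate} give $\bbP(E_2^c)\le Cn^{-4}$.

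For fixed small sets, a given $s$ is a candidate with probability at most
\[
\binom Rr\binom Hr\zeta^r\le\bigl(2e^2\tau^{-5}\ell\zeta\bigr)^r\le e^{-r},
\]
and these events are independent for values of $s$ at mutual distances at least $H$. There are at most $2^{Rm^\ell}$ choices of sets, and $r\ge2\ln(n+1)$ for $n$ large. Therefore
\[
\bbP(E_3^c)\le2^{Rm^\ell}\bigl((n+1)e^{-r}\bigr)^N\le e^{Rm^\ell-rN/2}\le e^{-R}.\qedhere
\]
\end{proof}

We now define the sets $\mathcal C_w$. For $\bm v\in\mathcal A_m^\ell$, let $\Lambda_{w,b}(\bm v)$ be the value of $\Lambda(k,n)$ after replacing the block $\bm Y^{w,b}$ by $\bm v$, and let $\bar\Lambda_{w,b}$ be its average over $\bm v$. By \eqref{eq:mcd}, the set
\[
\mathcal S_{w,b}:=\{\bm v:\ \Lambda_{w,b}(\bm v)\ge\bar\Lambda_{w,b}+\tau\ell\}
\]
is always small. On $E_3$, the candidates for $\mathcal S_{w,1},\ldots,\mathcal S_{w,R}$ are thus covered by fewer than $N$ intervals of length $H$. Hence the union of the intervals $(s,s+H]$, over all these candidates $s$, is contained in a union $\mathcal C_w$ of at most $Cm^\ell$ intervals of length $D$. Outside $E_3$, let $\mathcal C_w=\emptyset$.

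Call a block \emph{deficient} if $\Lambda(k,n)<\bar\Lambda_{w,b}-\tau\ell$. By \eqref{eq:mcd} again, this has probability at most $\zeta$. Call a window \emph{bad} if it has more than $\tau R$ deficient blocks. This notion does not depend on any alignment, and
\begin{equation}\label{eq:bad}
\E\,\#\{\text{bad windows}\}\le\frac{\zeta}{\tau}\,\frac nD .
\end{equation}

Assume now that $E_1$, $E_2$, $E_3$ hold, and let $A$ be any optimal alignment. Let $\pi(j)$ be the largest $i$ such that $(i,j')\in A$ for some $j'\le j$, and $\pi(j)=0$ if there is none. Let $M_w$ be the number of pairs of $A$ in the window $w$, and let
\[
k_w=\pi(wD)-\pi((w-1)D),\qquad T_w=k_w+D,\qquad d_w=\phi(k_w,D)-M_w .
\]
By $E_2$, $\sum_wd_w\le4\sqrt{n\ln n}+D$ and $d_w\ge-2\sqrt{T_w\ln n}$. Since $\sum_wT_w\le2n$, the Cauchy--Schwarz inequality gives $\sum_wd_w^+\le Cn\sqrt{\ln n/D}$. Therefore
\begin{equation}\label{eq:costly}
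\#\{w:\ d_w>\tau T_w\}\le C\frac nD\sqrt{\frac{\ln n}{D}}\le C\frac nDD^{-1/3}.
\end{equation}
In view of Lemma~\ref{lem:events}, \eqref{eq:bad} and \eqref{eq:costly}, the next lemma completes the proof of Theorem~\ref{thm:routes}.

\begin{lemma}
If the window $w$ is not bad and $d_w\le\tau T_w$, then $w$ is not exceptional for $A$.
\end{lemma}

\begin{proof}
Let $s_b=\pi((w-1)D+b\ell)$ and $x_b=s_b-s_{b-1}$. Let $M_{w,b}$ be the number of pairs of $A$ in the block $b$; their first coordinates lie in $(s_{b-1},s_b]$. By Lemma~\ref{lem:gap} and $E_1$,
\begin{align*}
\sum_{b=1}^R(x_b\wedge\ell-M_{w,b})
&=\sum_{b=1}^R\bigl(x_b\wedge\ell+\phi(x_b,\ell)-2g(x_b,\ell)\bigr)-d_w-2\sum_{b=1}^R\bigl(M_{w,b}-g(x_b,\ell)\bigr)\\
&\ge5\tau T_w .
\end{align*}
Each term on the left is at most $\ell$. It follows that $T_w\le H$ and, since $T_w\ge R\ell$, that at least $3\tau R$ blocks satisfy
\begin{equation}\label{eq:slack}
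x_b\wedge\ell-M_{w,b}\ge2\tau\ell .
\end{equation}
At least $2\tau R$ of them are not deficient. By \eqref{eq:slack}, their starting points $s_{b-1}$ are at least $2\tau\ell$ apart. Keep one in every $\lceil1/(2\tau)\rceil$, beginning with the first, and then discard the last one kept. At least $2\tau^2R-1\ge r$ blocks remain, and the corresponding intervals $(s_{b-1},s_{b-1}+\ell]$ are disjoint and contained in $(s_0,s_R]$.

For such a block, replace $\bm Y^{w,b}$ by $\bm v=\bm U_{(s_{b-1},s_{b-1}+\ell]}$. Keeping the pairs of $A$ outside the block and matching the first $x_b\wedge\ell$ letters of $\bm v$ with their copies gives
\[
\Lambda_{w,b}(\bm v)\ge\Lambda(k,n)+2\tau\ell\ge\bar\Lambda_{w,b}+\tau\ell .
\]
So $\bm v\in\mathcal S_{w,b}$. Hence $s_0$ is a candidate, and $(s_0,s_R]\subset(s_0,s_0+H]\subset\mathcal C_w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mid}}\label{sec:mid}

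As in \cite{DEP}, we average over translates of the problem, after showing that nearby translates are essentially equivalent. In our setting, this equivalence comes from the following property of the mean, which is proved in Section~\ref{sec:kink}. A \emph{factor} is a subword made of consecutive letters.

\begin{theorem}\label{thm:kink}
For every $\beta>0$, there exists a word $\bm v$ over $\mathcal A_m$ such that, for every word $\bm u$ over $\mathcal A_m$ having $\bm v$ as a factor and every $l\in\Z$,
\[
0\le2f_{\bm u}(l)-f_{\bm u}(l-1)-f_{\bm u}(l+1)\le\beta .
\]
\end{theorem}

A long uniform word contains any given factor with probability tending to one. Summing \eqref{eq:second} over unit squares, and since $Q$ is a nonnegative integer, we get for each fixed $S$,
\begin{equation}\label{eq:nomass}
\lim_{t\to\infty}\ \sup_{a,b\in\Z}\ \bbP\bigl(Q_{\bm U^{(t)}}(a,a+S;b,b+S)\ne0\bigr)=0 .
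\end{equation}

We also need to know that, typically, the last $\ell$ letters of the two words contribute substantially less than $\ell$ to the length. This is the purpose of the next two lemmas. Let
\[
I_j(t,z):=\Lambda(t,z)-\Lambda(t,z-j),\qquad\Gamma_\ell(t,z):=\Lambda(t,z)-\Lambda(t-\ell,z-\ell).
\]

\begin{lemma}\label{lem:incr}
If $y>0$ and $g$ is differentiable at $(1,y)$, with gradient $(\lambda,\mu)$, then
\[
\lim_{j\to\infty}\limsup_{t\to\infty}\E\bigl|I_j(t,\lfloor yt\rfloor)/j-\mu\bigr|=0 .
\]
\end{lemma}

\begin{proof}
Let $e=(t,\lfloor yt\rfloor)$. Since $f$ is concave in each variable, its unit increments lie between its macroscopic difference quotients. Therefore, at any bounded distance from $e$, they converge to $\lambda$ and $\mu$ as $t\to\infty$. Fix an integer $K\ge1$, let $u=(0,j)$ and $v=(Kj,\lfloor Kyj\rfloor)$, and write
\[
I_j(e)=\bigl[\Lambda(e)-\Lambda(e-u-v)\bigr]-\bigl[\Lambda(e-u)-\Lambda(e-u-v)\bigr].
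\]
By superadditivity, the two brackets are bounded below by random variables distributed as $\Lambda(u+v)$ and $\Lambda(v)$, respectively. As $t\to\infty$, the mean of the second bracket tends to $jg(K,Ky)+O(1)$. Now let $t\to\infty$ and then $j\to\infty$. By \eqref{eq:mcd}, the second bracket divided by $j$ converges to $g(K,Ky)$ in $L^1$, and so the negative part of
\[
I_j(e)/j-\bigl(g(K,Ky+1)-g(K,Ky)\bigr)
\]
tends to zero in $L^1$. Since $g(K,Ky+1)-g(K,Ky)\to\mu$ as $K\to\infty$, while $\E I_j(e)/j\to\mu$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $1/m<y<m$. There exist $\tau'>0$ and numbers $\omega_\ell\to0$ such that, for each $\ell$ and along any sequence with $t\to\infty$ and $z/t\to y$,
\[
\limsup\bbP\bigl(\Gamma_\ell(t,z)>(1-3\tau')\ell\bigr)\le\omega_\ell .
\]
\end{lemma}

\begin{proof}
Choose $1/m<y_1<y<y_2<m$ such that $g$ is differentiable at $(1,y_1)$ and $(1,y_2)$. By \eqref{eq:cone} and concavity, there is $c>0$ with $\partial_2g(1,y_1)<1-c$ and $\partial_2g(1,y_2)>c$. By \eqref{eq:monge}, $L_{\bm u}(a,z)-L_{\bm u}(a,z-j)$ is nondecreasing in $a$, so $I_j(t,z)$ is stochastically nonincreasing in $z$. We may therefore compare it with the two increments controlled by Lemma~\ref{lem:incr}.

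Let $j=\lfloor(1-g(1,1))\ell/4\rfloor$ and $\bm V=\bm U_{(t-\ell,t]}$. By this comparison and \eqref{eq:mcd}, the three inequalities
\[
I_j(t-\ell,z-\ell)\ge cj,\qquad I_j(t-\ell,z-\ell+j)\le(1-c)j,\qquad L(\bm V,\bm Y_{(z-\ell,z]})\le\ell-2j
\]
hold outside an event of asymptotic probability at most $\omega_\ell$, where $\omega_\ell\to0$ does not depend on the sequence. Assume that they hold, and write
\[
\Gamma_\ell(t,z)=\max_{0\le s\le z}\bigl(\Lambda(t-\ell,z-s)-\Lambda(t-\ell,z-\ell)+L(\bm V,\bm Y_{(z-s,z]})\bigr).
\]
For $s\ge\ell+j$, the expression is at most $-cj+\ell$. For $s\le\ell-j$, it is at most $(1-c)j+(\ell-j-s)+s=\ell-cj$. For $|s-\ell|<j$, it is at most $j+(\ell-2j)$. Hence $\Gamma_\ell(t,z)\le\ell-cj$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Take points achieving the maximum, pass to a subsequence, and condition on the positions of the letters $\alpha_{m+1}$. By the law of large numbers, it is enough to show that $\bbP(\Delta^0\le h)\to0$ in the following situation. The integers $k,t,z$ depend on $n$, with
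\[
(k,t,z)/n\to(x_*,x,y),\qquad 0<x<x_*=1-p,\qquad0\le y\le1,
\]
and, with $\bm U'=\bm U_{(0,t]}$ and $\bm U''=\bm U_{(t,k]}$,
\[
\Delta^s:=L_{\bm U'\bm U''}(s,s+n)-L_{\bm U'}(s,s+z)-L_{\bm U''}(s+z,s+n).
\]
All the $\Delta^s$, $s\in\Z$, have the same law. If $g(x,y)+g(x_*-x,1-y)<g(x_*,1)$, then $\Delta^0/n$ converges in probability to a positive constant, and we are done. Otherwise, a linear function supporting $g$ at $(x_*,1)$ also supports it at $(x,y)$. Lemma~\ref{lem:gap} and \eqref{eq:cone} then give $1/m<y/x<m$, so that Lemma~\ref{lem:diag} applies to $(t,z+s)$ for every fixed $s$.

Fix integers $\ell\ge h/\tau'$ and $S\ge1$, and let
\[
\Psi(s):=L_{\bm U'}(0,z+s)+L_{\bm U''}(z+s,n),\qquad M:=\max_{0\le s\le S}\Psi(s).
\]
By \eqref{eq:nomass}, with probability tending to one,
\[
Q_{\bm U'}(0,S;z,z+S)=Q_{\bm U''}(z,z+S;n,n+S)=0 .
\]
On this event, $Q$ also vanishes on all the subrectangles. So, for $0\le s\le S$, the quantity $L_{\bm U'}(s,z+s')+L_{\bm U''}(z+s',s+n)-\Psi(s')$ does not depend on $s'\in[0,S]$. By \eqref{eq:concat}, it follows that
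\begin{equation}\label{eq:transfer}
\Delta^s\ge M-\Psi(s),\qquad0\le s\le S .
\end{equation}

It remains to see that few values of $s$ nearly maximize $\Psi$, and we argue as in Section~\ref{sec:routes}. Let $M(\bm v)$ be the value of $M$ after replacing the last $\ell$ letters of $\bm U'$ by $\bm v\in\mathcal A_m^\ell$, let $\bar M$ be its average over $\bm v$, and let $\mathcal S=\{\bm v:M(\bm v)\ge\bar M+\tau'\ell\}$. By \eqref{eq:mcd}, both $m^{-\ell}\#\mathcal S$ and $\bbP(M<\bar M-\tau'\ell)$ are at most $e^{-2\tau'^2\ell}$. For the word $\bm v_s:=\bm Y_{(z+s-\ell,z+s]}$, $0\le s\le S$,
\[
M(\bm v_s)\ge\Lambda(t-\ell,z+s-\ell)+\ell+L_{\bm U''}(z+s,n)=\Psi(s)+\ell-\Gamma_\ell(t,z+s).
\]
Thus $\bm v_s\in\mathcal S$ as soon as \eqref{eq:transfer} holds, $\Delta^s\le h$, $\Gamma_\ell(t,z+s)\le(1-3\tau')\ell$ and $M\ge\bar M-\tau'\ell$.

Let $\chi(S,\ell)$ be the expected total variation distance between the empirical law of $\bm v_0,\ldots,\bm v_S$ and the uniform law on $\mathcal A_m^\ell$. It does not depend on $n$, and it tends to zero as $S\to\infty$. The expected proportion of indices $s$ with $\bm v_s\in\mathcal S$ is at most $e^{-2\tau'^2\ell}+\chi(S,\ell)$. Averaging over $0\le s\le S$,
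\[
\limsup_{n\to\infty}\bbP(\Delta^0\le h)\le\omega_\ell+2e^{-2\tau'^2\ell}+\chi(S,\ell).
\]
Let $S\to\infty$, and then $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), note that $2(\gamma n-\E LC_n)\ge\E LC_{2n}-2\E LC_n=\E\Delta_{2n}(n,n)$, which diverges by Theorem~\ref{thm:mid}.

For (ii), let $a_{i,j}=\bbP((i,j)\in A_n)$, so that $\sum_ja_{i,j}\le1$. If $(i,j)\in A_n$, then $\Delta_n(i,j)=0$. Hence the maximum $a^*$ of $a_{i,j}$, over $\eta n\le i\le(1-\eta)n$ and all $j$, tends to zero. Lemma~\ref{lem:hyper}, applied to all $2n$ letters, gives
\[
\E\Ov_d(A_n,A_n')\le2\eta n+1+(a^*)^{\kappa\epsilon}\sum_{|e|,|e'|\le d}\ \sum_{i,j}\sqrt{a_{i,j}\,a_{i+e,j+e'}}\le2\eta n+1+(2d+1)^2(a^*)^{\kappa\epsilon}n ,
\]
and $\eta$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:kink}}\label{sec:kink}

Every alignment of $\bm u$ has to cross the factor $\bm v$. We first use this to bound the second differences for $\bm u$, at the unit scale, by those for $\bm v$, at any larger scale. We then construct a periodic word whose mean curve has only small corners.

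\subsection{Passing to a factor}

For a word $\bm v$ and an integer $d\ge1$, let $q_{i,j}:=Q_{\bm v}(id,(i+1)d;jd,(j+1)d)\in[0,d]$, $i,j\in\Z$.

\begin{lemma}\label{lem:factor}
If $\bm u=\bm u'\bm v\bm u''$ and $l\ge1$, then
\[
2f_{\bm u}(l)-f_{\bm u}(l-1)-f_{\bm u}(l+1)\le\frac1d\Bigl(2+\E\max_jq_{0,j}+\E\max_iq_{i,0}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:concat}, $L_{\bm u}(s,s+l)$ is the maximum of
\[
L_{\bm u'}(s,a)+L_{\bm v}(a,b)+L_{\bm u''}(b,s+l)
\]
over $s\le a\le b\le s+l$. By \eqref{eq:monge}, this expression is supermodular in $(s,a,b)$. So, if $s\le s'$, the coordinatewise minimum of a maximizer for $s$ and a maximizer for $s'$ is a maximizer for $s$. Hence there is a least maximizer $(a_s,b_s)$, and it is nondecreasing in $s$. For $s\le s'$, bound $L_{\bm u}(s,s'+l)$ from below by cutting at $(a_s,b_{s'})$, and $L_{\bm u}(s',s+l)$ by cutting at $(a_{s'},b_s)$. The terms involving $\bm u'$ and $\bm u''$ cancel, and
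\begin{equation}\label{eq:through}
\sum_{s\le x<s'}Q_{\bm u}(x,x+1;x+l,x+l+1)\le Q_{\bm u}(s,s';s+l,s'+l)\le Q_{\bm v}(a_s,a_{s'};b_s,b_{s'}).
\end{equation}

Now split $\{0,\ldots,T\}$ into the maximal intervals on which $(i,j)=(\lfloor a_s/d\rfloor,\lfloor b_s/d\rfloor)$ is constant. On such an interval, the right-hand side of \eqref{eq:through} is at most $q_{i,j}$. Both indices lie in $[0,B]$, where $B=\lfloor(T+l)/d\rfloor$, and from one interval to the next at least one of them increases. Charge $q_{i,j}$ to an index which has just increased, and to $i$ for the first interval. There are at most $2B$ unit steps between consecutive intervals, and each contributes at most one. Therefore
\[
\sum_{0\le x<T}Q_{\bm u}(x,x+1;x+l,x+l+1)\le2B+\sum_{i=0}^B\max_jq_{i,j}+\sum_{j=0}^B\max_iq_{i,j}.
\]
Take expectations, use \eqref{eq:second} and stationarity, divide by $T$ and let $T\to\infty$.
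\end{proof}

\subsection{A periodic word with small corners}

Let $P=Rm+1$ for some integer $R\ge2$, and let $\bm w$ be the doubly infinite word obtained by repeating $(\alpha_1\cdots\alpha_m)^R\alpha_m$. Any $m+1$ consecutive letters of $\bm w$ contain all of $\mathcal A_m$. Moreover, two consecutive letters are equal exactly once per period, so
\begin{equation}\label{eq:prim}
\bm w_{(a,a+P]}=\bm w_{(a',a'+P]}\quad\text{only if}\quad a\equiv a'\pmod P .
\end{equation}
By superadditivity along multiples of $P$ and \eqref{eq:mcd}, the limit in probability
\[
G(x,y):=\lim_{n\to\infty}\frac1nL(\bm w_{(0,\lfloor xn\rfloor]},\bm Y_{(0,\lfloor yn\rfloor]})
\]
exists, and it is concave, homogeneous, nondecreasing and Lipschitz. Also, $G(x,y)=y$ for $y\le x/(m+1)$. The next lemma is in the spirit of the description of such curves by the frog dynamics of Bukh and Cox \cite{BC}. We give a direct proof.

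\begin{lemma}\label{lem:periodic}
All the jumps of the derivative of $G(1,\cdot)$ are at most $3(m+1)/P$.
\end{lemma}

\begin{proof}
For $0\le\theta\le1$, let $F(\theta)=\sup_{x\ge0}(G(x,1)-\theta x)$. Assume that $G(1,\cdot)$ has one-sided derivatives $\mu_1<\mu_2$ at $y$, so that $y\ge1/(m+1)$. For $\mu\in[\mu_1,\mu_2]$ and $\theta=G(1,y)-\mu y$, the linear function with coefficients $(\theta,\mu)$ supports $G$ at $(1,y)$, whence $F(\theta)=\mu$. So $F$ is affine on a subinterval of $[0,1]$ of length $y(\mu_2-\mu_1)$. It is therefore enough to prove that, for each integer $0<j<P$,
\begin{equation}\label{eq:strict}
F\Bigl(\frac{j-1}P\Bigr)+F\Bigl(\frac{j+1}P\Bigr)-2F\Bigl(\frac jP\Bigr)>0 .
\end{equation}

For a finite word $\bm y$, let
\[
\Phi_{\bm y}(\theta):=\max_{a\le b}\bigl(L(\bm w_{(a,b]},\bm y)-\theta(b-a)\bigr).
\]
The maximum can be restricted to $0\le a<P$ and $b-a\le(m+1)|\bm y|$, so $\E\Phi_{\bm Y^{(n)}}(\theta)/n\to F(\theta)$. By periodicity,
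\[
\Phi_{\bm y}+\Phi_{\bm y'}-P\le\Phi_{\bm y\bm y'}\le\Phi_{\bm y}+\Phi_{\bm y'} .
\]
Let $\nabla(\bm y)$ be the left-hand side of \eqref{eq:strict} with $\Phi_{\bm y}$ in place of $F$. Then $\nabla\ge0$ by convexity, and $\nabla(\bm y\bm y')\ge\nabla(\bm y)+\nabla(\bm y')-2P$. Suppose that some word $\bm y^*$ has $\nabla(\bm y^*)\ge J:=4P+1$. Then $\nabla(\bm Y^{(n)})$ is at least the number of disjoint occurrences of $\bm y^*$ as a factor of $\bm Y^{(n)}$. The mean of this number grows linearly in $n$, and \eqref{eq:strict} follows.

To construct $\bm y^*$, let $\psi=P-j$, $K=JP^2$ and
\[
\bm y^*=\bm y_0\bm y_1\cdots\bm y_J,\qquad\bm y_i=\bm w_{(i\psi,\,i\psi+KP]} .
\]
For an alignment of $\bm w_{(a,b]}$ and $\bm y^*$, let each unmatched letter of $\bm w_{(a,b]}$ cost $\theta$, and each unmatched letter of $\bm y^*$ cost $1-\theta$. Then $\Phi_{\bm y^*}(\theta)=(1-\theta)|\bm y^*|-\mathcal K(\theta)$, where $\mathcal K(\theta)$ is the least total cost over all $a$, $b$ and all alignments. At each of the $J$ junctions of $\bm y^*$, one can get back in phase by skipping either $\psi$ letters of $\bm w$ or $j$ letters of $\bm y^*$. Hence
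\begin{equation}\label{eq:costup}
\mathcal K(\theta)\le J\min\bigl(\theta\psi,(1-\theta)j\bigr).
\end{equation}

We claim that $\mathcal K(j/P)\ge Jj\psi/P$. Otherwise, consider an alignment of smaller cost. Each unmatched letter costs at least $1/P$, so there are fewer than $K$ of them. Cut each $\bm y_i$ into $K$ pieces of length $P$. One of these pieces must be entirely matched with $P$ consecutive letters of $\bm w$. Let $o_i$ be the difference between the positions in $\bm w$ and in $\bm y^*$ along this piece. By \eqref{eq:prim}, $o_i\equiv i\psi\pmod P$, so either $o_i-o_{i-1}\ge\psi$ or $o_i-o_{i-1}\le-j$. Between the pieces chosen in $\bm y_{i-1}$ and in $\bm y_i$, there are thus at least $\psi$ unmatched letters of $\bm w$, or at least $j$ unmatched letters of $\bm y^*$. Either way they cost at least $j\psi/P$. Summing over $i$ gives a contradiction, and proves the claim. Together with \eqref{eq:costup},
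\[
\nabla(\bm y^*)\ge\frac JP\bigl(2j\psi-(j-1)\psi-(\psi-1)j\bigr)=J .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
The lower bound is \eqref{eq:monge}. Let $G_1(y)=G(1,y)$ for $y\ge0$, and $G_1(y)=y$ for $y<0$. Then $-G_1''$ is a finite measure whose atoms, by Lemma~\ref{lem:periodic}, are smaller than $\beta/4$ once $P$ is large enough. So there exists $s>0$ such that
\begin{equation}\label{eq:smallcorner}
2G_1(y)-G_1(y-s)-G_1(y+s)\le\beta s/4,\qquad y\in\mathbb R .
\end{equation}
Take $\bm v=\bm w_{(0,r]}$ and $d=\lceil sr\rceil$, and let $r\to\infty$. For each fixed $j$, $q_{0,j}/r$ converges in probability to the left-hand side of \eqref{eq:smallcorner} at $y=js$. Only finitely many $j$ matter. Indeed, $q_{0,j}=0$ for $j<0$. Also, with probability tending to one, $\bm v$ is a subsequence of $\bm Y_{(d,d+2mr]}$, since the waiting time for each letter is geometric with mean $m$, and then $q_{0,j}=0$ for all $j\ge1+2m/s$. As $q_{0,j}\le d$, it follows that
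\[
\limsup_{r\to\infty}\frac1d\,\E\max_jq_{0,j}\le\frac\beta4 .
\]
The same argument, with $\bm Y_{(-2mr,0]}$, applies to $\max_iq_{i,0}$. For $r$ large, Lemma~\ref{lem:factor} now gives the result for all $l\ge1$. For $l\le0$ the second difference vanishes, because $\bm v$ contains every letter and so $f_{\bm u}(l)=l$ for $l\le1$.
\end{proof}

\section{Concluding Remarks}

\begin{itemize}
\item Theorem~\ref{thm:chaos} gives chaos as soon as $\epsilon\ln n\to\infty$. We do not expect this to be sharp. By analogy with Brownian last passage percolation \cite{GH}, the transition should occur at $\epsilon$ of order $n^{-1/3}$. Likewise, Theorem~\ref{thm:mid} and Corollary~\ref{cor} come without a rate, and the order $n^{1/3}$ conjectured in \cite{BC} is not reached.

\item Optimality enters the proof of Theorem~\ref{thm:chaos} only through Theorem~\ref{thm:routes}, which serves to treat all the optimal alignments together. For a single alignment, each letter of $\bm Y$ has at most one partner, and the argument of Section~\ref{sec:chaos} applies directly with $D=1$. It gives $\E\#(A\cap A')\le Cn^{1-c\epsilon}$ for any deterministic rule which computes an alignment from $(\tilde{\bm X}^{(n)},\bm Y^{(n)})$, whatever the scores and gap penalties.

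\item We have kept the common letters uniform. The main use of this assumption is in Lemma~\ref{lem:gap}, through \eqref{eq:BD}. An analogue of that lemma would be the first step in extending our results to arbitrary letter distributions.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ADS} D.~Ahlberg, M.~Deijfen and M.~Sfragara. From stability to chaos in last-passage percolation. \emph{Bull. Lond. Math. Soc.} 56, 2024.
\bibitem{AH} D.~Ahlberg and C.~Hoffman. Random coalescing geodesics in first-passage percolation. arXiv:1609.02447.
\bibitem{Al} K.~S. Alexander. The rate of convergence of the mean length of the longest common subsequence. \emph{Ann. Appl. Probab.} 4, 1994.
\bibitem{BKS} I.~Benjamini, G.~Kalai and O.~Schramm. First passage percolation has sublinear distance variance. \emph{Ann. Probab.} 31, 2003.
\bibitem{BM} F.~Bonetto and H.~Matzinger. Fluctuations of the longest common subsequence in the asymmetric case of 2- and 3-letter alphabets. \emph{ALEA} 2, 2006.
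\bibitem{BC} B.~Bukh and C.~Cox. Periodic words, common subsequences and frogs. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{BD} B.~Bukh and Z.~Dong. Longest common subsequences between words of very unequal length. arXiv:2009.05869.
\bibitem{Ch} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CS} V.~Chv\'atal and D.~Sankoff. Longest common subsequences of two random sequences. \emph{J. Appl. Probab.} 12, 1975.
\bibitem{DH} M.~Damron and J.~Hanson. Bigeodesics in first-passage percolation. \emph{Comm. Math. Phys.} 349, 2017.
\bibitem{DEP} B.~Dembin, D.~Elboim and R.~Peled. Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{DS} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem{GH} S.~Ganguly and A.~Hammond. Stability and chaos in dynamical last passage percolation. \emph{Commun. Amer. Math. Soc.} 4, 2024.
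\bibitem{HaM} R.~Hauser and H.~Matzinger. Letter change bias and local uniqueness in optimal sequence alignments. arXiv:1304.6521.
\bibitem{Hei} G.~T. Heineman, C.~Miller, D.~Reichman, A.~Salls, G.~S\'ark\"ozy and D.~Soiffer. Improved lower bounds on the expected length of longest common subsequences. arXiv:2407.10925.
\bibitem{HL} C.~Houdr\'e and Q.~Liu. On the variance of the length of the longest common subsequences in random words with an omitted letter. arXiv:1812.09552.
\bibitem{HM} C.~Houdr\'e and H.~Matzinger. Closeness to the diagonal for longest common subsequences in random words. \emph{Electron. Commun. Probab.} 21, 2016.
\bibitem{HwL} T.~Hwa and M.~L\"assig. Similarity detection and localization. \emph{Phys. Rev. Lett.} 76, 1996.
\bibitem{KN} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 2006.
\bibitem{LMV} J.~Lember, H.~Matzinger and A.~Vollmer. Optimal alignments of longest common subsequences and their path properties. \emph{Bernoulli} 20, 2014.
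\bibitem{Lu} G.~S. Lueker. Improved bounds on the average length of longest common subsequences. \emph{J. ACM} 56, 2009.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{St} J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 1986.
\bibitem{Ti} A.~Tiskin. Semi-local string comparison: algorithmic techniques and applications. \emph{Math. Comput. Sci.} 1, 2008.
\end{thebibliography}

\end{document}
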